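# A Short Proof of a Strong Convergence Theorem for Resolvents of Monotone Operators

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of a theorem of Butnariu, Reich and Sabach. In a reflexive Banach space, consider a monotone operator which has a zero and satisfies a range condition relative to a finite, Gâteaux differentiable and totally convex function. At each point of the closure of its domain, its resolvents converge strongly to the Bregman projection onto the zero set as the parameter tends to infinity. The proof rests on one inequality. It does not use the original assumptions that the operator is demiclosed, that the closure of its domain is convex, and that the function is bounded on bounded sets.

*Keywords:* Bregman projection, monotone operator, range condition, reflexive Banach space, resolvent, totally convex function

*2020 Mathematics Subject Classification:* Primary 47H05; Secondary 52A41

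## 1. Introduction

Let $X$ be a real reflexive Banach space with dual $X^*$, and write $0^*$ for the origin of $X^*$. An operator $A:X\to 2^{X^*}$, with domain $\operatorname{dom}A=\{x\in X\mid Ax\neq\emptyset\}$, is *monotone* if

$$\langle \xi-\eta,x-y\rangle\ge 0\quad\text{whenever }\xi\in Ax\text{ and }\eta\in Ay.$$

It is *demiclosed* if its graph is sequentially closed when $X$ carries the weak topology and $X^*$ the norm topology. Throughout, $f:X\to\mathbb R$ is convex, lower semicontinuous and Gâteaux differentiable.

Our subject is the behavior, as $\lambda\to+\infty$, of the resolvents

$$\operatorname{Res}^f_{\lambda A}(x)=(\nabla f+\lambda A)^{-1}(\nabla f(x)).$$

Classical strong convergence theorems of this type are due to Browder [4] for variational inequalities, Bruck [5] in Hilbert space, Reich [11] for accretive operators, and Kido [8] for maximal monotone operators in Banach spaces. Butnariu, Reich and Sabach [7, Theorem 3.1] treated totally convex Legendre functions $f$ and operators which satisfy a range condition but need not be maximal. Their theorem is restated in full as Corollary 4.1 below.

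The proof in [7] first shows that $A^{-1}(0^*)$ is closed and convex, using a description of the fixed points of the resolvent, and obtains the Bregman projection from an existence theorem. It then bounds $\nabla f$ along the resolvents and applies demiclosedness to their weak limit points. Finally, it proves weak convergence and then strong convergence. Demiclosedness is also the tool of the textbook proof in Hilbert space [3, Chapter 23]. A substitute for it is available for mappings of firmly nonexpansive type, but under uniform differentiability assumptions [9, 12].

We work instead with the set $M$ of solutions of the Minty variational inequality for $A$, which is closed and convex by its very definition. A single inequality, (5) below, has two terms on its left-hand side. Dropping the first shows that weak limit points of the resolvents lie in $M$. Dropping the second shows that they are strong limit points, that they are zeroes of $A$, and that they minimize the Bregman distance. We therefore need no fixed point lemma, no existence theorem for projections, no bound on $\nabla f$, no closedness of the graph and no separate proof of weak convergence. Beyond elementary convexity, the only tool is that bounded sequences in $X$ have weakly convergent subsequences. As a result, three hypotheses of [7] disappear.

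Several ingredients are borrowed. Testing against a fixed point of the graph in order to pass to a weak limit is Minty's device [10]. Inserting a weak limit point into an a priori estimate to obtain strong convergence goes back to Browder [4]. Estimate (6), for zeroes $u$ of $A$, appears in [7], as does the use of the three point identity in Claim 2. Stating the range condition on a set containing $\operatorname{dom}A$ follows the literature on the case $f=\frac12\|\cdot\|^2$; see Aoyama, Kohsaka and Takahashi [1].

Section 2 gives the definitions and verifies the elementary facts we use. The theorem is stated and proved in Section 3. Section 4 contains three corollaries and an example.

## 2. Preliminaries

### 2.1. Bregman distances and totally convex functions.

The *Bregman distance* of $f$ is

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

As a function of $y$ it is nonnegative, convex and lower semicontinuous, and it vanishes at $x$. Expanding the definition gives the *three point identity*

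$$D_f(y,x)=D_f(y,u)+D_f(u,x)+\langle\nabla f(x)-\nabla f(u),u-y\rangle. \tag{1}$$

The function $f$ is *totally convex* [6] if

$$v_f(x,t):=\inf\{D_f(y,x)\mid \|y-x\|=t\}>0\quad\text{for all }x\in X\text{ and }t>0.$$

The following facts are well known (cf. [6, 13]).

**Proposition 2.1.** *Let $f$ be totally convex and let $x\in X$.*

- (i) *The function $D_f(\cdot,x)$ vanishes only at $x$ and has bounded sublevel sets. If $D_f(y_n,x)\to0$, then $y_n\to x$.*
- (ii) *The function $D_f(\cdot,x)$ has at most one minimizer on any convex set.*

**Proof.** If $\|y-x\|\ge t>0$, convexity of $D_f(\cdot,x)$ on the segment $[x,y]$ gives

$$D_f(y,x)\ge \frac{\|y-x\|}{t}\,v_f(x,t)\ge v_f(x,t)>0,$$

which yields (i). If $p\ne q$ and $u=(p+q)/2$, then adding (1) for $y=p$ and $y=q$ gives $D_f(p,x)+D_f(q,x)>2D_f(u,x)$, which yields (ii). $\square$

### 2.2. Resolvents and Bregman projections.

By definition, $u\in\operatorname{Res}^f_{\lambda A}(x)$ means that

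$$\nabla f(x)-\nabla f(u)\in\lambda Au. \tag{2}$$

If $A$ is monotone, $f$ is totally convex and $\lambda>0$, then (2) has at most one solution. Indeed, two solutions $u$ and $w$ satisfy

$$D_f(u,w)+D_f(w,u)=\langle\nabla f(u)-\nabla f(w),u-w\rangle\le0.$$

When $D_f(\cdot,x)$ has exactly one minimizer on a set $K$, that point is called the *Bregman projection* $\operatorname{proj}^f_K(x)$. For closed convex $K$, the projection is defined in [7] as the resolvent of the normal cone operator of $K$, that is, as the point $p\in K$ such that $\langle\nabla f(x)-\nabla f(p),u-p\rangle\le0$ for all $u\in K$. This is the necessary and sufficient first order condition for $p$ to minimize $D_f(\cdot,x)$ on $K$, so the two definitions agree.

## 3. The Strong Convergence Theorem for the Resolvent

**Theorem 3.1.** *Let $X$ be reflexive and let $f:X\to\mathbb R$ be lower semicontinuous, Gâteaux differentiable and totally convex. Let $A:X\to2^{X^*}$ be monotone with $A^{-1}(0^*)\neq\emptyset$, and let $C\supset\operatorname{dom}A$ be a closed subset of $X$ such that*

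$$\nabla f(C)\subset\operatorname{ran}(\nabla f+\lambda A),\quad\forall\lambda>0. \tag{3}$$

*Then, for every $x\in C$, the projection $\operatorname{proj}^f_{A^{-1}(0^*)}(x)$ exists, and $x_\lambda=\operatorname{Res}^f_{\lambda A}(x)$ is well defined and converges strongly to it as $\lambda\to+\infty$. Moreover, $A^{-1}(0^*)$ is closed, and it is convex if $C$ is convex.*

**Proof.** Consider the closed convex set

$$M=\{u\in X\mid \langle\eta,y-u\rangle\ge0\ \text{ for all }y\in\operatorname{dom}A\text{ and }\eta\in Ay\}.$$

Let $x\in C$ and $\lambda>0$. By (3) and Section 2.2, the point $x_\lambda$ is well defined, and

$$\xi_\lambda:=\frac{\nabla f(x)-\nabla f(x_\lambda)}{\lambda}\in Ax_\lambda. \tag{4}$$

Identity (1) with $u=x_\lambda$ gives

$$D_f(x_\lambda,x)+\lambda\langle\xi_\lambda,x_\lambda-y\rangle\le D_f(y,x),\quad\forall y\in X. \tag{5}$$

The second term on the left is nonnegative when $y\in M$. Hence

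$$D_f(x_\lambda,x)\le D_f(u,x),\quad\forall u\in M. \tag{6}$$

Dropping the first term instead, and using monotonicity, we get

$$\langle\eta,x_\lambda-y\rangle\le\frac{D_f(y,x)}{\lambda}\quad\text{whenever }\eta\in Ay. \tag{7}$$

*Claim 1: $A^{-1}(0^*)=M\cap C$.* Every zero of $A$ lies in $C$, and it lies in $M$ by monotonicity. Conversely, if $x\in M\cap C$, then (6) with $u=x$ forces $x_\lambda=x$, so (4) reads $0^*\in Ax$. This also proves the last sentence of the theorem.

Now fix any $x\in C$.

*Claim 2: If $\lambda_n\to+\infty$ and $x_{\lambda_n}\rightharpoonup p$, then $x_{\lambda_n}\to p$, and $p$ is a zero of $A$ which minimizes $D_f(\cdot,x)$ on $M$.* Passing to the limit in (7) gives $p\in M$. By (1), and by (6) with $u=p$,

$$\begin{aligned}
D_f(x_{\lambda_n},p)&=D_f(x_{\lambda_n},x)-D_f(p,x)+\langle\nabla f(x)-\nabla f(p),x_{\lambda_n}-p\rangle\\
&\le\langle\nabla f(x)-\nabla f(p),x_{\lambda_n}-p\rangle\longrightarrow0 .
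\end{aligned}$$

Thus $x_{\lambda_n}\to p$ by Proposition 2.1(i). Since $x_{\lambda_n}\in\operatorname{dom}A\subset C$ and $C$ is closed, we get $p\in M\cap C=A^{-1}(0^*)$. Passing to the limit in (6), by lower semicontinuity, shows that $p$ minimizes $D_f(\cdot,x)$ on $M$. This proves Claim 2.

Since $A$ has a zero, $M$ is nonempty, so $\{x_\lambda\}_{\lambda>0}$ is bounded by (6) and Proposition 2.1(i). By reflexivity, every sequence $\lambda_n\to+\infty$ has a subsequence to which Claim 2 applies. By Proposition 2.1(ii), the limit $p$ is always the same. Therefore $x_\lambda\to p$. As $p\in A^{-1}(0^*)\subset M$ is the only minimizer of $D_f(\cdot,x)$ on $M$, it is also the only one on $A^{-1}(0^*)$. $\square$

## 4. Consequences of the Theorem

We first recover the theorem of Butnariu, Reich and Sabach. The only property of Legendre functions needed for this is part of their definition: they are Gâteaux differentiable on the interior of their domain.

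**Corollary 4.1** ([7, Theorem 3.1]). *Suppose that $A:X\to2^{X^*}$ is monotone and demiclosed, that $A^{-1}(0^*)\ne\emptyset$, and that $\operatorname{cl}(\operatorname{dom}A)$ is convex. Suppose that $f:X\to\mathbb R$ is lower semicontinuous, Legendre, totally convex and bounded on bounded sets, and that*

$$\nabla f(\operatorname{cl}(\operatorname{dom}A))\subset\operatorname{ran}(\nabla f+\lambda A),\quad\forall\lambda>0.$$

*Then, for every $x\in\operatorname{cl}(\operatorname{dom}A)$, the projection $\operatorname{proj}^f_{A^{-1}(0^*)}(x)$ exists, and $\operatorname{Res}^f_{\lambda A}(x)$ is well defined and converges strongly to it as $\lambda\to+\infty$.*

**Proof.** Apply Theorem 3.1 with $C=\operatorname{cl}(\operatorname{dom}A)$. The set $A^{-1}(0^*)$ is then closed and convex, so by Section 2.2 the projection is the one defined in [7]. $\square$

For maximal monotone operators we may take $C=X$. Indeed, if $f:X\to\mathbb R$ is Legendre and $A$ is maximal monotone and has a zero, then $\operatorname{ran}\nabla f\subset\operatorname{ran}(\nabla f+\lambda A)$ for every $\lambda>0$ [2, 3.14(ii), p. 606]. This gives [7, Corollary 4.1] without its boundedness assumption on $f$.

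**Corollary 4.2.** *Let $A:X\to2^{X^*}$ be maximal monotone with $A^{-1}(0^*)\ne\emptyset$, and let $f:X\to\mathbb R$ be lower semicontinuous, Legendre and totally convex. Then, for every $x\in X$, the net $\operatorname{Res}^f_{\lambda A}(x)$ converges strongly to $\operatorname{proj}^f_{A^{-1}(0^*)}(x)$ as $\lambda\to+\infty$.*

The proof of Theorem 3.1 also covers operators without zeroes. The resulting alternative is classical for maximal monotone operators in Hilbert space [3, Chapter 23].

**Corollary 4.3.** *Let $f$, $A$ and $C$ be as in Theorem 3.1, except that $A^{-1}(0^*)=\emptyset$. Then $\|\operatorname{Res}^f_{\lambda A}(x)\|\to+\infty$ as $\lambda\to+\infty$, for every $x\in C$.*

**Proof.** Otherwise $x_{\lambda_n}$ converges weakly for some sequence $\lambda_n\to+\infty$. Claims 1 and 2 did not use the existence of a zero, so the limit is a zero of $A$. This is a contradiction. $\square$

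Finally, the three hypotheses we have removed do not follow from the remaining ones.

**Example 4.4.** Let $X=\mathbb R$ and $f(u)=u^2/2$. Define a monotone operator with domain $C=\{-1\}\cup[0,1]$ by

$$A(-1)=\{0\},\qquad Au=\{u\}\ \text{ for }0\le u<1,\qquad A(1)=\{2\}.$$

Condition (3) holds, with $x_\lambda=-1$ for $x=-1$ and $x_\lambda=x/(1+\lambda)$ for $x\in[0,1]$. Thus Theorem 3.1 applies, although demiclosedness fails at $1$, and neither $\operatorname{cl}(\operatorname{dom}A)$ nor $A^{-1}(0)=\{-1,0\}$ is convex.

Next let $X=\ell^2$, with unit vectors $e_k$, and let $f(u)=\|u\|^2+\sum_{k\ge1}u_k^{2k}$. This series and the series of its gradients converge locally uniformly, so $f$ is finite, convex and continuously differentiable. It is totally convex because $D_f(y,x)\ge\|y-x\|^2$. Hence $f$ is admissible in Theorem 3.1, although the values $f(2e_k)=4+4^k$ are unbounded.
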